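# Lexicographic Closure for Defeasible RDFS Is Fixed-Parameter Tractable in the Number of Interacting Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lexicographic closure refines Rational Closure so that exceptional classes still inherit typical properties, but it is intractable even for Horn defaults. Casini and Straccia, who brought Rational Closure to the RDFS fragment $\rho df_\bot$, left open whether lexicographic, relevant or multipreference closure can be made tractable there.

We address this question for ground $\rho df_\bot$ graphs through the *conflict width* $w$ of a query. Roughly, $w$ is the largest number of defaults given up within one group of interacting conflicts, not counting defaults overridden by more specific ones. It never exceeds the number of exceptions of the queried term, and it can be $1$ when that number is arbitrarily large.

We prove that: (i) lexicographic entailment of a subclass query is decidable in time $2^w|G|^{O(1)}$; (ii) subproperty queries are fixed-parameter tractable in $w$; (iii) the unrestricted problem is $\mathrm{P^{NP}}$-complete, and has no $2^{o(w)}|G|^{O(1)}$ algorithm under the Exponential Time Hypothesis; (iv) relevant and multipreference closure are coNP-hard already for a class with one exception; and (v) for subclass queries, and assuming $\mathrm{FPT}\neq\mathrm{W[P]}$, exactly two kinds of finite Boolean constraint language can be added to the class hierarchy without losing fixed-parameter tractability.

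## 1 Introduction

*Rational Closure* (RC) [24] is the basic construction for reasoning with defaults in ontologies. Casini and Straccia [9] showed that it is decidable in polynomial time in $\rho df_\bot$, a core fragment of RDFS extended with disjointness. Its weakness is the *drowning problem*: a class that is exceptional in one respect loses the unrelated typical properties of its superclasses too.

**Example 1.1.** Suppose we know the following.

1. Field researchers are employees, scientists and engineers.
2. Employees usually work on site.
3. Employees are usually insured.
4. Field researchers usually work off site.
5. Scientists are usually paid from a grant.
6. Engineers are usually paid from the budget.
7. People paid in either way are on the payroll.

The two places of work are incompatible, and so are the two ways of being paid. We would like to infer two statements, neither of which RC yields.

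8. Field researchers are usually insured.
9. Field researchers are usually on the payroll. □

*Lexicographic closure* [3, 23] yields both. It keeps as many defaults as possible, starting with the most specific, and accepts what follows from every best selection. However, it is $\mathrm{P^{NP}}$-complete for Horn defaults [13]. Casini and Straccia report finding no tractable procedure for it, nor for the *relevant* [7] or *multipreference* [15] closures. They adopt a path-based construction instead, and leave open which restrictions would make these closures tractable [9, Section 4].

We show that, in $\rho df_\bot$, only conflicts that are both unresolved by specificity and entangled with one another make lexicographic closure expensive. In Example 1.1, default (2) is overridden by (4), and any number of such exceptions can be handled in polynomial time. Defaults (5) and (6) form a dilemma, and any number of independent dilemmas can be handled in polynomial time as well. The *conflict width* $w$ (Definition 3.2) measures what remains.

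Our results, all for ground graphs, are these.

- Subclass queries are decidable in time $2^w|G|^{O(1)}$, hence in polynomial time when $w=O(\log|G|)$. Subproperty queries are decidable in time $g(w)|G|^{O(1)}$ for a computable $g$. Neither algorithm needs to be told $w$ (Theorem 3.1).
- With no bound on $w$ the problem is $\mathrm{P^{NP}}$-complete. Under the Exponential Time Hypothesis (ETH), the dependence on $w$ cannot be subexponential (Theorem 4.5).
- Relevant and multipreference closure are coNP-hard at width at most $1$ (Theorem 5.1).
- For subclass queries, every finite set of additional Boolean class constraints falls into one of three complexity cases. Complement and disjointness of any fixed arity each preserve fixed-parameter tractability. Intersection does not, unless $\mathrm{FPT}=\mathrm{W[P]}$ (Theorem 5.2).

Section 2 recalls $\rho df_\bot$. Section 3 defines the closure and the width, and reduces entailment to small repair problems. Section 4 solves those problems, and Section 5 treats other closures and constructors. Sections 6 and 7 discuss related work and conclude. The longer proofs are in the appendices.

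## 2 Defeasible $\rho df_\bot$ Graphs

### 2.1 Syntax and Deductive System

We follow [9]. A *graph* is a finite set of ground triples. The reserved words $\mathsf{sc},\mathsf{sp},\mathsf{type},\mathsf{dom},\mathsf{range},\bot_{\mathsf c},\bot_{\mathsf p}$ occur only as predicates. The last two express disjointness of classes and of properties. We let $\sigma$ range over the sorts $\mathsf c$ and $\mathsf p$, and write $\mathsf s_{\mathsf c}$ for $\mathsf{sc}$ (subclass) and $\mathsf s_{\mathsf p}$ for $\mathsf{sp}$ (subproperty).

The relation $\vdash$ derives inclusion and disjointness triples by the following rules.

- (a) From $(a,\mathsf s_\sigma,b)$ and $(b,\mathsf s_\sigma,c)$ infer $(a,\mathsf s_\sigma,c)$.
- (b) From $(a,\bot_\sigma,b)$ infer $(b,\bot_\sigma,a)$.
- (c) From $(a,\bot_\sigma,b)$ and $(c,\mathsf s_\sigma,a)$ infer $(c,\bot_\sigma,b)$.
- (d) From $(a,\bot_\sigma,a)$ infer $(a,\bot_\sigma,b)$.
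- (e) From $(a,\mathsf{dom},c)$, $(b,\mathsf{dom},d)$ and $(c,\bot_{\mathsf c},d)$ infer $(a,\bot_{\mathsf p},b)$, and likewise for $\mathsf{range}$.

The other rules of [9] produce only triples whose predicate is $\mathsf{type}$ or is not reserved, so they play no role here. The triple $(a,\bot_\sigma,a)$ says that $a$ is *empty*.

The *network* of a graph $H$ has two vertices $a_{\mathsf c},a_{\mathsf p}$ for each term $a$. Each triple $(a,\mathsf s_\sigma,b)$ gives an arc $a_\sigma\to b_\sigma$. Each triple $(a,\mathsf{dom},b)$ or $(a,\mathsf{range},b)$ gives a *domain arc* or *range arc* $a_{\mathsf p}\to b_{\mathsf c}$. Each triple $(a,\bot_\sigma,b)$ gives a *forbidden set* $\{a_\sigma,b_\sigma\}$.

Let $R_1(v)$ be the set of vertices reachable from $v$ without range arcs, and $R_2(v)$ the set reachable without domain arcs. Both contain $v$. A walk uses at most one domain or range arc, so

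$$\text{the set of vertices reachable from } v \text{ is } R_1(v)\cup R_2(v). \tag{1}$$

**Lemma 2.1.** *$H\vdash(a,\mathsf s_\sigma,b)$ iff there is a walk of positive length from $a_\sigma$ to $b_\sigma$. Moreover, $H\vdash(a,\bot_\sigma,a)$ iff $R_1(a_\sigma)$ or $R_2(a_\sigma)$ includes a forbidden set.*

### 2.2 The Ranking

A *defeasible graph* is $G=G^{str}\cup G^{def}$, where $G^{str}$ is a graph and $G^{def}$ is a finite set of *defaults* $\langle a,\mathsf s_\sigma,b\rangle$, read as "typically, an $a$ is a $b$". For a set $B$ of defaults, $B^s$ is the corresponding set of ordinary triples.

Put $D_0=G^{def}$ and

$$D_{i+1}=\{\langle a,\mathsf s_\sigma,b\rangle\in D_i\mid G^{str}\cup D_i^s\vdash(a,\bot_\sigma,a)\}.$$

Let $D_\infty$ be the limit, and let $n\ge0$ be least with $D_{n+1}=D_\infty$. The defaults in $\Delta_i=D_i\setminus D_{i+1}$ have *rank* $i$, and a higher rank means greater specificity. The ranking is computable in polynomial time.

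We treat defaults of infinite rank as strict, and put $S=G^{str}\cup D_\infty^s$ and $\Delta=\Delta_0\cup\dots\cup\Delta_n$. For $X\subseteq\Delta$, the sets $X_{\ge i}$ and $X_{>i}$ consist of its members of the indicated ranks.

For classes we abbreviate $(a,\mathsf{sc},b)$, $\langle a,\mathsf{sc},b\rangle$ and $(a,\bot_{\mathsf c},b)$ to $a\sqsubseteq b$, $a\leadsto b$ and $a\perp b$.

## 3 Lexicographic Closure

### 3.1 Bases

Fix a *query* $\langle p,\mathsf s_\sigma,q\rangle$. It is a *class query* if $\sigma=\mathsf c$, and a *property query* otherwise. A set $B\subseteq\Delta$ is *consistent* if $S\cup B^s\nvdash(p,\bot_\sigma,p)$. The *cost* of $X\subseteq\Delta$ is

$$\operatorname{cost}(X)=(|X\cap\Delta_n|,\dots,|X\cap\Delta_0|).$$

Costs are compared lexicographically. The next definition is Lehmann's [23], with $\vdash$ as the underlying logic.

**Definition 3.1 (Lexicographic entailment).** A *base* is a consistent $B\subseteq\Delta$ that minimises $\operatorname{cost}(\Delta\setminus B)$. We write $G\models_{lex}\langle p,\mathsf s_\sigma,q\rangle$ if $S\cup B^s\vdash(p,\mathsf s_\sigma,q)$ for every base $B$.

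All bases omit equally many defaults. We call this the *number of exceptions* of $p$. If $\emptyset$ is inconsistent, there is no base and the query is entailed.

RC draws its conclusions about $p$ from the largest consistent set of the form $\Delta_{\ge j}$. Every base includes that set, so no conclusion of RC is lost.

**Example 3.1 (Running example).** Let $\delta_2,\dots,\delta_6$ be the defaults of Example 1.1, and let $p$ be the class of field researchers. Then $\delta_4$ has rank $1$ and the others have rank $0$. RC keeps only $\delta_4$. The bases are $\{\delta_3,\delta_4,\delta_5\}$ and $\{\delta_3,\delta_4,\delta_6\}$, and each yields (8) and (9). □

### 3.2 Conflict Width

We follow the choice of a base from the highest rank downwards. For $0\le i\le n+1$, an *$i$-base* is a consistent $B\subseteq\Delta_{\ge i}$ that minimises $\operatorname{cost}(\Delta_{\ge i}\setminus B)$. If $B$ is an $i$-base and $i\le n$, then $B_{>i}$ is an $(i+1)$-base.

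It is convenient to treat the denial of the query as one more default, of lowest rank. Put $\Delta_{-1}=\{\bar q\}$ for a new symbol $\bar q$. Call $B\cup\{\bar q\}$ consistent if $B$ is consistent and $S\cup B^s\nvdash(p,\mathsf s_\sigma,q)$. Subsets of consistent sets are still consistent.

At *stage* $i$, for $-1\le i\le n$, we use the following notions.

- The *accepted* defaults $A_i$ are those in every $(i+1)$-base.
- The *undecided* defaults $U_i$ are those in some, but not all, $(i+1)$-bases.
- An element $\delta\in\Delta_i$ is *overridden* if $B\cup\{\delta\}$ is inconsistent for every $(i+1)$-base $B$.
- The *open* defaults are $O_i=U_i\cup\{\delta\in\Delta_i\mid\delta\text{ is not overridden}\}$ for $i\ge0$, and $O_{-1}=U_{-1}$.

Thus the query is entailed iff $\bar q$ is overridden.

**Definition 3.2 (Conflict width).** A *clash* at stage $i$ is an inclusion-minimal $J\subseteq U_i\cup\Delta_i$ such that $A_i\cup J$ is inconsistent. The *clusters* at stage $i$ form the finest partition of $O_i$ in which $J\cap O_i$ lies within one part for each clash $J$.

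The *conflict width* $w$ is the maximum of $|K\setminus B|$ over all stages $i$, all clusters $K$ at stage $i$, and all $i$-bases $B$ (all bases, if $i=-1$). If there is no base or no cluster, then $w=0$.

Every $i$-base omits as many defaults from $\Delta_{\ge i}$ as a base does. Hence $w$ is at most the number of exceptions of $p$. It can be much smaller.

**Example 3.2 (Running example cont.).** At stage $0$ we have $A_0=\{\delta_4\}$, and $\delta_2$ is overridden. The clusters are $\{\delta_3\}$ and $\{\delta_5,\delta_6\}$. For query (9), the only cluster at stage $-1$ is $\{\delta_5,\delta_6\}$. So $w=1$.

Now take $m$ copies of the graph that share only the class of field researchers and the payroll class. There are $2m$ exceptions and $2^m$ bases, but still $w=1$. □

We can now state the main result.

**Theorem 3.1.** *Let $G$ be a ground defeasible $\rho df_\bot$ graph. Lexicographic entailment of a query of conflict width $w$ is decidable*

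1. *in time $2^w|G|^{O(1)}$ for a class query;*
2. *in time $g(w)|G|^{O(1)}$, for a computable function $g$, for a property query.*

*The input consists of $G$ and the query only.*

The proof has two steps. The first, below, works for any underlying logic. The second, in Section 4, uses the shape of $\rho df_\bot$.

### 3.3 The Decision Procedure

**Definition 3.3 (Budget test).** Let $A\subseteq\Delta\cup\{\bar q\}$ and $M\subseteq\Delta$. A *repair* is a set $X\subseteq M$ such that $A\cup(M\setminus X)$ is consistent.

A *budget test* receives $A$, $M$ and a vector $\mathbf b\in\mathbb N^{n+1}$, with the promise that no repair costs less than $\mathbf b$. It returns a repair of cost $\mathbf b$, or reports that there is none. Its *size* $b$ is the sum of the entries of $\mathbf b$.

For a consistent $A\subseteq\Delta$ and a set $O\subseteq\Delta$, put

$$\begin{aligned}
\Phi&=\{B\subseteq O\mid A\cup B\text{ is consistent}\},\\
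\Phi^{+\delta}&=\{B\subseteq O\mid A\cup B\cup\{\delta\}\text{ is consistent}\},\\
\Phi^{-\delta}&=\{B\in\Phi\mid\delta\notin B\}.
\end{aligned}$$

Call $B\in\Phi$ *optimal* if it minimises $\operatorname{cost}(O\setminus B)$. The question $\mathtt{Admits}(A,O,\delta)$ asks whether some optimal set is in $\Phi^{+\delta}$. The question $\mathtt{Omits}(A,O,\delta)$ asks the same for $\Phi^{-\delta}$.

We cannot expect to find the clusters by inspecting clashes, because membership in a minimal inconsistent set is NP-hard to decide (Appendix D). The following lemma avoids computing them.

**Lemma 3.2.** *Let $\Psi$ be $\Phi^{+\delta}$ or $\Phi^{-\delta}$. Suppose that $O$ has a partition $\mathcal K$ such that*

1. *every nonempty minimal subset of $O$ outside $\Phi$, and every nonempty minimal subset of $O$ outside $\Psi$, lies within one part;*
2. *some optimal set omits at most $w$ defaults from each part.*

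*Then, without knowing $\mathcal K$ or $w$, we can decide whether $\Psi$ contains an optimal set. This takes polynomial time, given consistency checks and budget tests of size at most $w$.*

**Procedure** $\mathtt{LexEntailment}$

**Input:** a defeasible graph, its ranking, and a query
**Output:** whether the query is lexicographically entailed

1. **if** $\emptyset$ is inconsistent **then return** true
2. $A:=\emptyset$; $U:=\emptyset$
3. **for** $i:=n$ **down to** $0$ **do**
4. &emsp; $O:=U\cup\{\delta\in\Delta_i\mid\mathtt{Admits}(A,U,\delta)\}$
5. &emsp; $P:=\{\delta\in O\mid\mathtt{Admits}(A,O,\delta)\}$
6. &emsp; $Q:=\{\delta\in O\mid\mathtt{Omits}(A,O,\delta)\}$
7. &emsp; $A:=A\cup(O\setminus Q)$; $U:=P\cap Q$
8. **return** not $\mathtt{Admits}(A,U,\bar q)$

**Proposition 3.3.** *$\mathtt{LexEntailment}$ is correct. It runs in polynomial time, given consistency checks and budget tests of size at most the conflict width.*

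*Proof.* We show that $A=A_i$ and $U=U_i$ at the start of stage $i$, where line 8 is stage $-1$. This is clear for $i=n$.

Every $(i+1)$-base lies between $A_i$ and $A_i\cup U_i$. So the $(i+1)$-bases are the sets $A_i\cup B$ with $B$ optimal in $U_i$. Hence line 4 computes $O_i$, and line 8 decides whether $\bar q$ is overridden.

For $i\ge0$, every $i$-base extends an $(i+1)$-base and contains no overridden member of $\Delta_i$. So the $i$-bases are the sets $A_i\cup B$ with $B$ optimal in $O_i$. If $\delta\in O_i$, an optimal set is in $\Phi^{+\delta}$ iff it contains $\delta$. Thus $P$ collects the open defaults in some $i$-base, and $Q$ those missing from some $i$-base. Line 7 therefore yields $A_{i-1}$ and $U_{i-1}$.

To each call at stage $i$ we apply Lemma 3.2, taking for $\mathcal K$ the clusters restricted to the second argument of the call. Condition 2 holds by restricting an $i$-base (a base, if $i=-1$) to that argument.

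For condition 1, a minimal set outside $\Phi$ is a clash. A minimal set outside $\Phi^{-\delta}$ is a clash or is $\{\delta\}$. If $J$ is minimal outside $\Phi^{+\delta}$, then $J\cup\{\delta\}$ includes a clash $J'$, and minimality gives $J=J'\setminus\{\delta\}$. Each of these sets lies within one cluster. □

**Remark 3.1.** The argument uses only that subsets of consistent sets are consistent, and a budget test can always be answered by trying all subsets of size $b$. So lexicographic entailment is polynomial at each fixed width whenever ranks and consistency, including consistency with $\bar q$, are computable in polynomial time. This covers propositional defaults and queries with a conjunction of atoms as antecedent and a literal as consequent. The degree of that polynomial grows with $w$. For $\rho df_\bot$ we now remove this dependence.

## 4 Solving the Budget Tests

Given a budget test, let $N$ be the network of $S\cup((A\setminus\{\bar q\})\cup M)^s$. We identify defaults with their arcs. The arcs of $M$ are *soft*, and those coming from $S$ or $A$ are *hard*. A triple that arises in both ways gives two parallel arcs.

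Put $s=p_\sigma$ and $t=q_\sigma$. If $q=p$, let $t$ instead be a new vertex, and redirect to it all arcs entering $s$. If $\bar q\in A$, add $\{t\}$ to the forbidden sets. By Lemma 2.1,

$$X\text{ is a repair iff, in }N-X,\text{ neither }R_1(s)\text{ nor }R_2(s)\text{ includes a forbidden set.}\tag{2}$$

### 4.1 Class Queries

Here $R_1(s)=R_2(s)$. For later use, we allow forbidden sets of size up to a constant $d\ge2$. In $\rho df_\bot$ we have $d=2$.

Add a new vertex $z$. A *world* is a vertex set that contains $s$, does not contain $z$, is closed under hard arcs, and includes no forbidden set. For a set $H$ of arcs that includes the hard ones, let $[H]$ be the set of worlds closed under $H$. Note that $[H]\ne\emptyset$ iff the set reachable from $s$ through $H$ is a world.

The next lemma describes *all* the best worlds for one rank by a few sets of hard arcs. Ties can then be passed on to the next rank without being enumerated.

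**Lemma 4.1.** *Let $E$ be a set of soft arcs, and suppose that at least $\kappa$ arcs of $E$ leave each world in $[H]$. In time $d^\kappa|G|^{O(1)}$ we can compute at most $d^\kappa$ arc sets $H_j\supseteq H$ such that $\bigcup_j[H_j]$ consists of the worlds in $[H]$ that exactly $\kappa$ arcs of $E$ leave.*

**Proposition 4.2.** *For a class query, a budget test of size $b$ can be solved in time $d^b|G|^{O(1)}$.*

*Proof.* Let $\partial W$ be the set of soft arcs leaving $W$. By (2), $\partial W$ is a repair for every world $W$. Conversely, if $X$ is a repair, then the set $W$ reachable from $s$ in $N-X$ is a world with $\partial W\subseteq X$. So every world has $\operatorname{cost}(\partial W)\ge\mathbf b$, and it suffices to look for one attaining equality.

We process the ranks downwards, keeping a list of arc sets. The invariant is that their worlds are exactly those whose cost agrees with $\mathbf b$ on the ranks already processed. Initially the list contains only the set of hard arcs.

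Let $b_i$ be the entry of $\mathbf b$ for the current rank $i$. By the invariant and the promise, at least $b_i$ arcs of $M\cap\Delta_i$ leave each listed world. We may therefore replace each listed set by the output of Lemma 4.1 for $E=M\cap\Delta_i$ and $\kappa=b_i$. This preserves the invariant.

The final list has at most $\prod_i d^{b_i}=d^b$ members, and we test each of them for a world. □

**Remark 4.1.** Take $A=\emptyset$, $M=\Delta$, and the least possible $\mathbf b$. Every nonempty $[H]$ has a least element. So a class with $k$ exceptions has at most $2^k$ inclusion-minimal best worlds, however large the graph is. Taking $k$ independent dilemmas shows that this bound is attained.

### 4.2 Property Queries

A property has a domain and a range, and dropping one class default affects both. This makes the problem harder. With $(p,\mathsf{dom},s_1)$, $(p,\mathsf{range},s_2)$, $s_1\perp t_1$ and $s_2\perp t_2$, where no subclass arc enters $s_1$ or $s_2$, repairs are directed multicuts for two terminal pairs.

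We use the following result of Kim, Kratsch, Pilipczuk and Wahlström. The *Gaifman graph* of a Boolean relation joins two argument positions if some pair of values never occurs in them.

**Fact A** ([19, Theorem 1.2]). *Fix finitely many Boolean relations, each definable in 2-CNF. Suppose that none of their Gaifman graphs has an induced subgraph consisting of two disjoint edges. Then the following problem is fixed-parameter tractable in $b$. Given constraints over these relations with positive integer weights, and integers $b$ and $\Omega$, find an assignment violating at most $b$ constraints, of total weight at most $\Omega$, if one exists.*

The direct encoding of a soft arc is $(x_1\to y_1)\wedge(x_2\to y_2)$, with one implication for each of $R_1$ and $R_2$. Its Gaifman graph is the excluded one. However, if the tail of the arc is known to be reachable, then (1) allows us to use

$$\rho(x_1,x_2,y_1,y_2)\;=\;(x_1\vee x_2)\wedge(x_1\to y_1)\wedge(x_2\to y_2).$$

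The Gaifman graph of $\rho$ has four vertices and is connected, so Fact A applies to it. The next lemma provides the required reachability.

**Lemma 4.3.** *Consider a budget test of size $b\ge1$ in which every rank occurring in $M$ has a positive entry in $\mathbf b$. In time $2^{O(b^3\log b)}|G|^{O(1)}$ we can list subsets of $M$ with the following property. If there is a repair of cost $\mathbf b$, then there are such a repair $X$ and a listed set $Y\supseteq X$ for which the tail of every arc of $Y$ is reachable from $s$ in $N-X$.*

**Proposition 4.4.** *For property queries, the budget test is fixed-parameter tractable in its size.*

*Proof.* Make hard all arcs whose rank has entry $0$ in $\mathbf b$. This preserves the promise and the repairs of cost $\mathbf b$. If $b=0$, one consistency check now suffices.

Otherwise, number the ranks with positive entries $0,1,\dots$ in increasing order, and give the soft arcs of the $h$-th such rank weight $(b+1)^h$. Let $\Omega$ be the weight corresponding to $\mathbf b$. Comparing digits in base $b+1$, a set of at most $b$ soft arcs has weight at most $\Omega$ iff it has cost at most $\mathbf b$.

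For each set $Y$ listed by Lemma 4.3, take variables $x_v^1,x_v^2$ for all vertices $v$. For $j=1,2$, impose the following constraints, each with weight $\Omega+1$:

- $x_s^j$;
- $\bigvee_{v\in F}\neg x_v^j$, for each forbidden set $F$;
- $x_u^j\to x_v^j$, for each arc $u\to v$ outside $Y$ that $R_j$ may use.

For each arc $u\to v$ in $Y$, impose $\rho(x_u^1,x_u^2,x_v^1,x_v^2)$ with the weight of that arc. Solve this instance by Fact A, with bounds $b$ and $\Omega$.

Suppose a solution is found. It violates only $\rho$-constraints. Let $X'$ be the set of their arcs. In $N-X'$, the set $R_j(s)$ is included in $\{v\mid x_v^j=1\}$, which includes no forbidden set. So $X'$ is a repair of cost at most $\mathbf b$, and by the promise its cost is $\mathbf b$.

Conversely, suppose a repair of cost $\mathbf b$ exists, and take $X$ and $Y$ from Lemma 4.3. Set $x_v^j=1$ iff $v\in R_j(s)$ in $N-X$. All constraints of weight $\Omega+1$ hold. By (1), so does the constraint of every arc in $Y\setminus X$. Hence the instance for $Y$ has a solution. □

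### 4.3 Computational Complexity

*Proof of Theorem 3.1.* By Lemma 2.1, the ranking and each consistency check take polynomial time. Combine Proposition 3.3 with Proposition 4.2, for $d=2$, and with Proposition 4.4. □

**Remark 4.2.** The bound for class queries carries over to DL-Lite$_{\mathcal R}$, the logic behind OWL 2 QL, for defaults and queries between basic concepts, when defaults are applied to the queried individual as in [8]. The sets of basic concepts that an individual can have are those closed under the entailed inclusions and containing no entailed disjoint pair [5]. So it suffices to list these inclusions and pairs as strict triples.

Some dependence on the width is unavoidable.

**Theorem 4.5.** *Lexicographic entailment in ground defeasible $\rho df_\bot$ is $\mathrm{P^{NP}}$-complete, already for class queries. Unless ETH fails, class queries cannot be decided in time $2^{o(w)}|G|^{O(1)}$.*

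## 5 Other Closures and Other Constructors

### 5.1 Relevant and Multipreference Closure

We use the definitions of [7, 15], with our notion of consistency.

*Multipreference closure* prefers one consistent set to another if, at the highest rank where they differ, its defaults properly include those of the other. It accepts what follows from every consistent set to which none is preferred.

For *relevant closure*, a *justification* is a minimal inconsistent subset of $\Delta$. In the *basic* version, a default is relevant if it lies in a justification. In the *minimal* version, it must have least rank in some justification. Both versions remove the relevant defaults of rank $0$, then those of rank $1$, and so on, until the remainder is consistent. They accept what follows from that remainder.

Neither closure has an analogue of Theorem 3.1, unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.1.** *Multipreference entailment and both versions of relevant entailment are coNP-hard for class queries whose subject has at most one exception, and hence at conflict width at most $1$. For relevant entailment, hardness holds at width $0$.*

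### 5.2 Dealing with Boolean Class Constructors

Let $\Gamma$ be a finite set of Boolean relations. A *$\Gamma$-graph* consists of triples $a\sqsubseteq b$, $a\leadsto b$ and $a\perp b$, together with strict constraints $\gamma(a_1,\dots,a_r)$ for $\gamma\in\Gamma$.

We read classes as propositional variables, inclusions as implications, and $a\perp b$ as $\neg a\vee\neg b$. All our definitions apply with propositional entailment in place of $\vdash$. By Lemma 2.1, nothing changes when $\Gamma=\emptyset$ and $p\ne q$.

We call $\Gamma$ *bijunctive* or *Horn* if all its relations are definable in 2-CNF or by Horn clauses, respectively. We call it *IHS-B$^-$* if all its relations are conjunctions of implications $x\to y$, positive unit clauses and negative clauses.

**Theorem 5.2.** *Consider lexicographic entailment of class queries over $\Gamma$-graphs, parameterised by the conflict width.*

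1. *If $\Gamma$ is bijunctive or IHS-B$^-$, it is fixed-parameter tractable.*
2. *If $\Gamma$ is neither, but is Horn, it is polynomial at each fixed width and its complement is $\mathrm{W[P]}$-hard.*
3. *In all other cases it is coNP-hard at width $0$.*

Thus complement can be added, and so can disjointness of any fixed arity. Intersection falls under case 2, and unrestricted union under case 3.

## 6 Related Work

Lexicographic closure is due to Lehmann [23], with a closely related construction by Benferhat et al. [3]. Versions for description logics appear in [6, 8]. The recent tractability results for defeasible DL-Lite [10] concern RC.

The closest earlier tractability result is that of Eiter and Lukasiewicz [13], for the syntactic class of *feedback-free* Horn knowledge bases. Heyninck, Kern-Isberner and Meyer [17] decompose lexicographic inference along disjoint vocabularies. Our clusters are defined by the conflicts themselves and may share any amount of vocabulary.

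Setting aside overridden defaults is the idea behind the *skeptical closure* of Giordano and Gliozzi [14]. That construction stops at the first unresolved conflict. Width $0$ is the case in which it never has to stop.

Several ingredients of our algorithms come from elsewhere. Merging overlapping inconsistent sets is a technique from MaxSAT solving [2]. Lemma 3.2 shows that, applied rank by rank, it never needs a budget exceeding the width. For a single rank, the class test is the Digraph Pair Cut problem, and our branching rule is that of Kratsch and Wahlström [21]. We carry it across ranks using Picard and Queyranne's description of all minimum cuts [26].

Lemma 4.3 adapts the shadow removal method [12, 25] to multi-budgeted cuts [20]. The relation $\rho$ is a variant of the coupled min-cut relation of [19]. The special form of our budgets matters, since two-pair directed multicut with arbitrary weights is W[1]-hard in the size of the cut [16]. The two languages in Theorem 5.2(1) also delimit the tractable cases of the constraint deletion problems studied in [19].

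## 7 Brief Conclusions

**Contribution.** Lexicographic closure can be decided exactly on ground defeasible $\rho df_\bot$ graphs in time that is superpolynomial only in the conflict width. For class queries the factor is $2^w$, which is optimal up to the base of the exponential under ETH. Of the three closures whose tractability was left open in [9], it is the only one that is fixed-parameter tractable in the width, unless $\mathrm P=\mathrm{NP}$.

**Future Work.** The function $g$ for property queries grows quickly, and we do not know whether it can be made single-exponential. Blank nodes and queries about instance data are not treated here. It also remains to measure the conflict width of ontologies in use.

## Appendix A. Proofs for Section 2

**Proof of Lemma 2.1.** The first claim holds because only rule (a) derives inclusions.

For the second, call two vertices $u,v$ of the same sort *opposed* if there are $j$ and a forbidden set $\{u',v'\}$ with $u'\in R_j(u)$ and $v'\in R_j(v)$.

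If $a_\sigma$ and $b_\sigma$ are opposed, then $(a,\bot_\sigma,b)$ is derivable. Indeed, rules (b) and (c) move the disjointness triple backwards along the two paths, one arc at a time. If the paths change sort, each contains exactly one domain arc (for $j=1$) or exactly one range arc (for $j=2$). Rule (e) crosses these two arcs together.

Conversely, consider the relation "$u$ and $v$ are opposed, or one of them is opposed to itself". It holds for all disjointness triples of $H$, and rules (b) and (d) preserve it. So do rules (c) and (e), because $R_j(u)\supseteq R_j(u')$ whenever $R_j$ may use an arc $u\to u'$. Hence, if $(a,\bot_\sigma,a)$ is derivable, $a_\sigma$ is opposed to itself. □

## Appendix B. Proofs for Section 3

**Proof of Lemma 3.2.** For $M\subseteq O$, put

$$\mu(M)=\min\{\operatorname{cost}(M\setminus B)\mid B\subseteq M,\ B\in\Phi\}.$$

A set attaining the minimum is *optimal for $M$*. Since $\Phi$ is closed under subsets, any partition of a set $L\subseteq O$ into *blocks* $M_1,\dots,M_r$ satisfies $\mu(L)\ge\sum_j\mu(M_j)$. Call the partition *tight* if equality holds. We use three observations.

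- (i) If $B$ is optimal for $M$, then $B_{>i}$ is optimal for $M_{>i}$. This holds because the order is lexicographic.
- (ii) If the blocks have optimal sets whose union is in $\Phi$, the partition is tight.
- (iii) In a tight partition, every set optimal for $L$ meets each block in a set optimal for that block. Merging blocks preserves tightness and adds their values of $\mu$.

Both parts of (iii) hold because a sum of lexicographic inequalities is an equality only if each of them is.

Let $B^*$ be the set given by condition 2. Every block we construct will lie within one part of $\mathcal K$, so that $|M\setminus B^*|\le w$ for each block $M$.

*Phase 1: building a tight partition of $O$.* We run one round for each $i=n,\dots,0$. At its start we have a tight partition of $O_{>i}$, with an optimal set for each block. Add the defaults of $O\cap\Delta_i$ as singleton blocks, and compute their optimal sets as described below.

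While the union of the current optimal sets is outside $\Phi$, shrink a copy of it, one element at a time, to a minimal set $J\notin\Phi$. This $J$ meets at least two blocks, since each current optimal set is in $\Phi$. Merge the blocks that it meets, and compute an optimal set for the result. By condition 1, the merged block lies within one part of $\mathcal K$. When the loop ends, the partition of $O_{\ge i}$ is tight by (ii).

It remains to compute an optimal set for a new block $M$. By (i), the entries of $\mu(M)$ above rank $i$ are those of $\mu(M_{>i})$. They are known by (iii), since $M_{>i}$ is a union of blocks from the start of the round. The entries below rank $i$ are $0$. For the entry at rank $i$, we try $0,1,2,\dots$ until a budget test on $A$ and $M$ succeeds. The promise holds at each attempt.

To bound the sizes of these tests, note that $B^*_{>i}$ is optimal for $O_{>i}$ by (i). By (iii), $\operatorname{cost}(M\setminus B^*)$ therefore agrees with $\mu(M)$ above rank $i$. Since $B^*\cap M\in\Phi$, its entry at rank $i$ is at least that of $\mu(M)$. So each test has size at most $|M\setminus B^*|\le w$.

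*Phase 2: deciding the question.* If $\emptyset\notin\Psi$, answer no. Otherwise, for each block $M$, search for a subset $B_M\in\Psi$ that is optimal for $M$. This takes one budget test.

- For $\Phi^{+\delta}$, use $A\cup\{\delta\}$, $M$ and $\mu(M)$.
- For $\Phi^{-\delta}$ with $\delta\notin M$, use $A$, $M$ and $\mu(M)$.
- For $\Phi^{-\delta}$ with $\delta\in M$, use $A$, $M\setminus\{\delta\}$ and $\mu(M)-\operatorname{cost}(\{\delta\})$. If this vector has a negative entry, the search fails.

The promise holds because $\Psi\subseteq\Phi$. The size is at most $w$, because $\mu(M)=\operatorname{cost}(M\setminus B^*)$ by (iii).

If some search fails, answer no. This is correct because, by (iii), an optimal set in $\Psi$ would restrict to a solution for every block. If all searches succeed and $\bigcup_M B_M\in\Psi$, answer yes, since this union is optimal by tightness.

Otherwise, find a minimal subset of the union that is outside $\Psi$. It meets at least two blocks and lies within one part of $\mathcal K$. Merge those blocks and repeat Phase 2. By (iii), the partition stays tight and the value of $\mu$ on the new block is known.

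There are at most $|O|$ merges in the two phases together, so the number of steps is polynomial. □

## Appendix C. Proofs for Section 4

**Proof of Lemma 4.1.** Give the arcs of $H$ infinite capacity and those of $E$ capacity $1$. Let $\lambda$ be the value of a maximum flow from $s$ to $z$. At least $\lambda$ arcs of $E$ leave each world in $[H]$. So if $\lambda>\kappa$, we output nothing.

Otherwise, take an integral maximum flow and let $H^*$ be its set of residual arcs. It consists of $H$, the unsaturated arcs of $E$, and the reverses of the arcs carrying flow. A cut is minimum iff no residual arc leaves it. Hence $[H^*]$ is the set of worlds in $[H]$ that exactly $\lambda$ arcs of $E$ leave. If $\lambda=\kappa$, we output $H^*$.

If $\lambda<\kappa$, the hypothesis gives $[H^*]=\emptyset$. The set $R$ reachable from $s$ through $H^*$ is closed under $H^*$ and does not contain $z$. It must therefore include a forbidden set $F$.

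For each $u\in F$, recurse on $H\cup\{u\to z\}$. The worlds of this set are the worlds in $[H]$ that omit $u$. So the hypothesis is preserved, and the branches together cover $[H]$.

In each branch the maximum flow increases, because a residual path from $s$ to $u$ now extends to $z$. The recursion thus has depth at most $\kappa$ and at most $d$ branches per node. □

For Lemma 4.3 we need two published results. In the first, $E_1,\dots,E_\ell$ are disjoint arc sets with positive budgets $b_1,\dots,b_\ell$ of sum $b$. For $v\neq s$, an $s$–$v$ cut is *admissible* if it is inclusion-minimal, lies in $\bigcup_h E_h$, and has at most $b_h$ arcs in each $E_h$. We write $T(Z)$ for the set of vertices from which $v$ is reachable after deleting $Z$.

**Fact B** ([20, Theorem 9 of the arXiv version], for the reversed digraph). *In time $2^{O(b^2\log b)}$ times the size of the digraph, one can compute a family $\mathcal C_v$ of $2^{O(b^2\log b)}$ admissible cuts with the following property. For every admissible $Z$, some $Z'\in\mathcal C_v$ satisfies $T(Z)\subseteq T(Z')$ and $|Z'\cap E_h|\le|Z\cap E_h|$ for all $h$.*

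**Fact C** ([11]). *Given a set $M$ and integers $b,f$, one can list subsets of $M$ in time $2^{O(b\log(b+f))}|M|^{O(1)}$ with the following property. For all disjoint $X,F\subseteq M$ with $|X|\le b$ and $|F|\le f$, some listed set includes $X$ and is disjoint from $F$.*

**Proof of Lemma 4.3.** Compute $\mathcal C_v$ in $N$ for each $v\ne s$, grouping the soft arcs by rank and using the budgets in $\mathbf b$. Put $\mathcal C_s=\emptyset$.

If $X$ is any repair of cost $\mathbf b$, the tails of its arcs are reachable from $s$ in $N-X$. Otherwise, restoring an arc with an unreachable tail would give a cheaper repair, against the promise.

Suppose that such repairs exist. Fix one, $X$, for which the set $R$ reachable from $s$ in $N-X$ is as small as possible.

*Claim. If $v\notin R$, then $X$ includes a member of $\mathcal C_v$.*

The set $X$ is an $s$–$v$ cut, so it includes an admissible cut $Z$. Take $Z'$ from Fact B and put $X'=(X\setminus Z)\cup Z'$. Since $Z$ and $Z'$ are minimal cuts, the heads of their arcs lie in $T(Z)$ and $T(Z')$, respectively. So all these heads lie in $T(Z')$.

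A walk from $s$ in $N-X'$ cannot visit $T(Z')$, because $Z'$ separates $s$ from $v$. It therefore uses no arc of $Z$, and is a walk in $N-X$. By (2), $X'$ is a repair. Its reachable set $R'$ is included in $R\setminus T(Z')$.

Each entry of $\operatorname{cost}(X')$ is at most the corresponding entry of $\mathbf b$. The promise gives $\operatorname{cost}(X')=\mathbf b$, and the choice of $X$ gives $R'=R$. So each arc of $Z'$ has its tail in $R$ and its head outside $R$. Every such arc belongs to $X$. Thus $Z'\subseteq X$, proving the claim.

Let $F$ consist of the arcs outside $X$ that lie in a member of $\mathcal C_u$, for some tail $u$ of an arc of $X$. Then $|F|\le f$, where $f=b^2\max_v|\mathcal C_v|=2^{O(b^2\log b)}$. Apply Fact C with $b$ and $f$. For each resulting set $Y_0$, list

$$Y=\{\,u\to v\in Y_0\mid Y_0\text{ includes no member of }\mathcal C_u\,\}.$$

The list does not depend on $X$, and it is computed within the stated time.

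Consider a set $Y_0$ that includes $X$ and is disjoint from $F$. If $u\to v\in Y$, then $X$ includes no member of $\mathcal C_u$, so $u\in R$ by the claim.

Finally, let $u\to v\in X$. A member of $\mathcal C_u$ included in $Y_0$ would avoid $F$, and hence be included in $X$. That is impossible, since $u\in R$. So $X\subseteq Y$. □

**Proof of Theorem 4.5.** With an NP oracle we can find the least cost of a set whose removal restores consistency, entry by entry. One more call asks for a base that does not yield the query. This proves membership.

For hardness, we use the $\mathrm{P^{NP}}$-complete problem of deciding whether a given variable is true in the lexicographically greatest model of a satisfiable CNF $\varphi$ [22]. Let its variables be $x_1,\dots,x_r$, with $x_1$ most significant, and assume it has at least one clause.

An *item* is either a variable $x_j$, of *level* $r-j$, or an occurrence of a literal in a clause, of level $r$. Each item is a class. Two items are declared disjoint if they are distinct occurrences in one clause, or if they stand for complementary literals. For each item $v$ of level $l$, and for $0\le i<r$, add

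$$p\sqsubseteq a_v,\quad a_v\leadsto v,\quad a_v\sqsubseteq e_l,\qquad e_i\leadsto f_i,\quad e_{i+1}\sqsubseteq e_i,\quad e_{i+1}\perp f_i .$$

Give $a_v\leadsto v$ the level of $v$, and give $e_i\leadsto f_i$ level $i$. The subject of a default of level $l$ reaches at most one item. It is empty exactly when some default $e_i\leadsto f_i$ with $i<l$ is present. By induction, ranks equal levels.

Since $p$ reaches $e_r$ through strict triples, no consistent set contains a default $e_i\leadsto f_i$. So consistent sets correspond to sets of items, no two of which are declared disjoint.

As $\varphi$ is satisfiable, a base selects one occurrence from each clause, together with a set of variables. Any such selection is true in some model of $\varphi$. Conversely, each model gives such a selection containing all its true variables. So every base selects exactly the variables true in the greatest model. Hence $G\models_{lex}p\leadsto x_j$ iff $x_j$ is true in that model.

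For the ETH bound, take a 3-CNF $\psi$ with $r$ variables and $m$ clauses. Add the negation of a new, most significant variable to every clause. The result is satisfiable, and the new variable is true in its greatest model iff $\psi$ is satisfiable. The graph has $O(r+m)$ defaults, so $w=O(r+m)$. An algorithm running in time $2^{o(w)}|G|^{O(1)}$ would decide $\psi$ in time $2^{o(r+m)}$, which contradicts ETH [18]. □

## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** *Multipreference closure.* Satisfiability is NP-complete for CNFs in which every clause is all-positive or all-negative. Take such a formula $\varphi$ with at least one negative clause.

Use a class for every literal and every clause. Add $x\perp\bar x$ for each variable $x$. For each clause $C$, add $C\sqsubseteq q$, and add $C\perp l$ for every literal $l$ of $C$.

Let $L$ consist of the positive literals and the negative clauses, and let $L'$ consist of the remaining literals and clauses. Every disjointness triple joins $L$ to $L'$. Add

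$$p\sqsubseteq a,\quad p\sqsubseteq e,\quad e\leadsto a',\qquad a\leadsto v\ \ (v\in L),\qquad a'\leadsto v\ \ (v\in L').$$

No subject of a default reaches both $L$ and $L'$, so all defaults have rank $0$. Omitting $e\leadsto a'$ restores consistency, so $p$ has at most one exception.

With a single rank, multipreference closure quantifies over all maximal consistent sets. One that lacks $e\leadsto a'$ contains all other defaults, and yields $q$ through a negative clause. The others correspond to maximal subsets $I\subseteq L\cup L'$ containing no disjoint pair. They fail to yield $q$ iff $I$ contains no clause.

If $I$ contains no clause, maximality forces it to contain a literal of every clause, so $\varphi$ is satisfiable. Conversely, the true literals of a model form such a set $I$. Thus $p\leadsto q$ is entailed iff $\varphi$ is unsatisfiable.

*Relevant closure.* Let $\varphi$ be a CNF with clauses $C_1,\dots,C_m$, none containing complementary literals. Use a class for each occurrence of a literal, and declare complementary occurrences disjoint. For each occurrence $o$ in $C_j$, add $u_{j-1}\leadsto o$ and $o\leadsto u_j$. Also add

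$$p\sqsubseteq a,\quad p\sqsubseteq e,\quad a\leadsto q,\quad e\leadsto u_0,\quad p\leadsto f,\quad f\perp u_0,\quad u_m\perp q .$$

The network is acyclic. In any nonempty set of defaults, consider one whose subject comes last in a topological order. With that set of defaults, this subject reaches only itself and immediate successors, and these contain no disjoint pair. Hence all ranks are finite. The default $\delta=a\leadsto q$ has rank $0$.

Let $\varepsilon=e\leadsto u_0$. The set $\Delta\setminus\{\varepsilon\}$ is consistent, while $\{\varepsilon,\,p\leadsto f\}$ is not. If $p\leadsto f$ has rank $j$, then $\Delta_{\ge j}$ is consistent, so $\varepsilon$ has rank below $j$. Therefore $\varepsilon$ is overridden, and the only $i$-base is $\Delta_{\ge i}\setminus\{\varepsilon\}$. So $p$ has one exception and $w=0$.

The default $\delta$ lies in a justification iff adding it to some consistent set causes inconsistency. This happens iff some consistent set lets $p$ reach $u_m$. A path to $u_m$ picks one occurrence from each clause, and its defaults are consistent iff no two of these occurrences are complementary. So $\delta$ lies in a justification iff $\varphi$ is satisfiable.

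As $\delta$ has rank $0$, the two notions of relevance agree on it. As $\Delta$ is inconsistent, $\delta$ is removed iff it is relevant. It is the only arc into $q$. Thus $p\leadsto q$ is entailed iff $\varphi$ is unsatisfiable. □

**Proof of Theorem 5.2.** *Upper bounds.* In cases 1 and 2, satisfiability is polynomial, and hence so are the ranking and the consistency checks. Remark 3.1 gives the upper bound in case 2. For case 1, by Proposition 3.3, it suffices to solve the budget tests.

If $\Gamma$ is IHS-B$^-$, turn implications into hard arcs, positive unit clauses into hard arcs from $s$, and negative clauses into forbidden sets. Proposition 4.2 applies, with $d$ depending only on $\Gamma$.

If $\Gamma$ is bijunctive, write the strict part, the set $A$ and the unit clause $p$ in 2-CNF, reading $\bar q$ as $\neg q$. Treat zero entries and assign weights as in Proposition 4.4, with weight $\Omega+1$ for the hard clauses. All constraints have at most two variables, so Fact A solves the test.

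*Lower bounds.* Extend $\Gamma$ by implication, $\neg x\vee\neg y$ and the two constants. Consider the relations definable from the result by conjunction and existential quantification. By Post's classification (see [4]), if $\Gamma$ is neither bijunctive nor IHS-B$^-$, these include all Horn relations. If $\Gamma$ is not Horn either, they include all Boolean relations.

We realise such definitions with new classes for the quantified variables. For the constants we use a class $\mathbf 0$ with $\mathbf 0\perp\mathbf 0$, and a class $\mathbf 1$ that is a strict superclass of $p$ and of the subject of every default. Every satisfiability test in our definitions assumes $p$ or such a subject, so the constants behave as intended.

In case 3, express a given 3-CNF by strict constraints, use no defaults, and let $q$ be new. Then $w=0$, and $p\leadsto q$ is entailed iff the formula is unsatisfiable.

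In case 2, take a circuit of binary AND and OR gates, and an integer $\kappa$. Deciding whether its output can be made false with at most $\kappa$ false inputs is W[P]-complete. It is the dual of weighted monotone circuit satisfiability [1].

Use a class for each input and gate, with $q$ for the output. For a gate $h$ with inputs $h_1,h_2$, impose $h_1\wedge h_2\to h$ if it is an AND gate, and $h_1\sqsubseteq h$ and $h_2\sqsubseteq h$ otherwise. For each input $v$, and for $1\le j\le\kappa$, add

$$p\sqsubseteq a_v,\quad a_v\leadsto v,\qquad p\sqsubseteq e_j,\quad e_j\leadsto f_j,\quad f_j\perp q .$$

No $a_v$ forces any $f_j$, and no $e_j$ forces $q$. So all defaults have rank $0$. Omitting the $\kappa$ defaults $e_j\leadsto f_j$ restores consistency, so $w\le\kappa$.

Let $\kappa'$ be the least number of false inputs that makes the circuit false. A set of defaults satisfiable with $p\wedge\neg q$ omits at least $\kappa'$ defaults, and some such set omits exactly $\kappa'$. Every other consistent set entails $p\to q$, so it omits all $\kappa$ defaults $e_j\leadsto f_j$. Hence some base fails to yield $p\leadsto q$ iff $\kappa'\le\kappa$. □
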